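\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cl}{\rightsquigarrow}
\newcommand{\ep}{\epsilon}
\newcommand{\op}{\mathrm{op}}

\title{Exact Almost Sure Rates for an Estimator of the Drift Matrix of
Multidimensional Ornstein--Uhlenbeck Processes with Arbitrary Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
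\maketitle

\begin{abstract}
We find the exact almost sure rate of convergence of the least squares estimator $\hat F_T$ of the drift matrix $F$ of an Ornstein--Uhlenbeck process. Basak and Lee proved strong consistency of this estimator. Under their rank condition, we treat every $F$ for which it is strongly consistent, and we identify all limit points of the normalized error in three regimes. (1) For eigenvalues with positive real parts the rate is exponential, with a factor $\sqrt{\log T}$. (2) For negative real parts it is $\sqrt{\log\log T/T}$. (3) For zero and purely imaginary eigenvalues it is $(\log\log T/T)^j$ at position $j$ of a Jordan chain, and the limit set is described by a Lyapunov equation and one inequality. Case (3) is the main contribution. It allows any frequencies, any Jordan structure and degenerate noise, and it produces universal constants. For instance, if the smallest real part of an eigenvalue is zero, the limit points of $T\Tr(\hat F_T-F)/\log\log T$ fill the interval $[-4,1/2]$ in every dimension. We also obtain the exact lower envelope of the smallest eigenvalue of the observed information.
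\end{abstract}

\section{Introduction}

Linear stochastic differential equations are used to model oscillating, cointegrated and explosive systems, and their drift often has to be estimated from one nonstationary trajectory. We study the Ornstein--Uhlenbeck (OU) process
\begin{equation}\label{model}
dY_t=FY_t\,dt+A\,dW_t
\end{equation}
in $\RR^p$, where $A$ is a $p\times r$ matrix and $W$ is a standard Brownian motion independent of $Y_0$. With a prime denoting transposition, put
\[
C_T=\int_0^TY_tY_t'\,dt,\qquad M_T=\int_0^TdW_t\,Y_t',\qquad
\hat F_T=\Big(\int_0^TdY_t\,Y_t'\Big)C_T^{-1}=F+AM_TC_T^{-1}.
\]

Our starting point is the main theorem of Basak and Lee \cite[Theorem 2.1]{BL}. It assumes a rank condition on $(F,A)$ and that the eigenvalues with positive real parts are distinct. It concludes that, almost surely,
\begin{equation}\label{old}
\hat F_T\to F\qquad\text{and}\qquad\liminf_{T\to\infty}T^{-1}\lambda_{\min}(C_T)>0 .
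\end{equation}
We replace both conclusions by exact laws, with their constants. We also allow one Jordan block of any size for each explosive eigenvalue, and show that consistency fails beyond this class. We claim no novelty for this boundary. The relaxation is anticipated in \cite[Remarks 3.1 and 3.2]{BL}, and the inconsistency was found in discrete time by Nielsen \cite{N08}; see also Phillips and Magdalinos \cite{PM}.

Almost sure rates have mostly been studied for autoregressions, by Lai and Wei \cite{LW}, Duflo, Senoussi and Touati \cite{DST} and Nielsen \cite{N05}. Our stable and explosive laws are of a type familiar from that literature; see also Jiang \cite{Ji} for the scalar OU process. At unit roots the results known to us are upper bounds, such as those of Bauer \cite{Ba} for certain processes integrated of order one. Nielsen \cite[Section 2.3]{N06} points to the lack of a superlinear lower bound for the smallest eigenvalue at general unit roots. Later work gives high probability upper bounds (Sarkar and Rakhlin \cite{SR}, Sadeghi Hafshejani and Shirani Faradonbeh \cite{HF}) and limit distributions (Lin and Lototsky \cite{LL}, for second order equations).

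The closest exact results concern Brownian motion itself. One is the law of Donsker and Varadhan \cite{DV},
\begin{equation}\label{DVlaw}
\liminf_{T\to\infty}\frac{\log\log T}{T^2}\int_0^TW_t^2\,dt=\frac18\quad\text{a.s.}
\end{equation}
The other is the large deviation principle of Bercu, Coutin and Savy \cite[Lemma 3.5]{BCS} for $p=1$ and $F=0$, whose rate function is at most one exactly on $[-4,1/2]$. We show that the numbers $8$, $-4$ and $1/2$ persist in every dimension, for all frequencies and Jordan structures. To our knowledge neither the exact order nor the limit set of the error was known in this generality.

The spectral splitting and the explosive normalization follow \cite{LW,BL}, and the scaling along Jordan chains is in the spirit of Chan and Wei \cite{CW}. For the upper bound on the imaginary axis we use the method of mixtures of Robbins and Siegmund \cite{RS}. We add an integration over the initial state, which turns the It\^o integral into a backward integral and yields the sharp constraint. The lower bound uses the change of measure method of large deviation theory. No result of \cite{BL} is assumed.

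Section 2 states the assumptions and the main theorems. Sections 3 and 4 deal with the open right and the closed left half space, and Section 5 combines them. Section 6 computes the constants and closes with some remarks. The matrix lemmas for zero and imaginary eigenvalues are in the Appendix.

\section{Basic Assumptions and the Main Theorems}

We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_\op$ for the operator norm and $X^\dagger$ for the Moore--Penrose inverse. A matrix is \emph{stable} if all its eigenvalues have negative real parts. Throughout,
\[
L=\log\log T .
\]
The notation $X_T\cl\mathcal C$ means that, almost surely, $X_T$ stays bounded as $T\to\infty$ and its set of limit points is exactly $\mathcal C$.

\medskip\noindent\textbf{Assumptions.}
\begin{itemize}
\item[(a)] $\operatorname{rank}[A:FA:\cdots:F^{p-1}A]=p$, that is, $(F,A)$ is controllable.
\item[(b*)] Each eigenvalue of $F$ with positive real part has a one-dimensional eigenspace.
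\end{itemize}
By conditioning we take $Y_0$ to be deterministic. Under (a) the transition laws are nondegenerate Gaussian. Hence $Y_{t_1},\dots,Y_{t_p}$ are a.s.\ linearly independent for $0<t_1<\dots<t_p$, and a.s.\ $C_T>0$ for all $T>0$.

Choose a real invertible matrix $R$, with row blocks $R_-,R_0,R_+$, such that $R_iF=G_iR_i$ and the eigenvalues of $G_-,G_0,G_+$ have negative, zero and positive real parts respectively. Empty blocks are omitted. The process $U_{it}=R_iY_t$ solves \eqref{model} with coefficients $G_i$ and $A_i=R_iA$, and these again satisfy (a). Define
\[
\Gamma=\int_0^\infty e^{G_-t}A_-A_-'e^{G_-'t}dt,\qquad
Z=R_+Y_0+\int_0^\infty e^{-G_+t}A_+dW_t,\qquad
\Lambda=\int_0^\infty e^{-G_+t}ZZ'e^{-G_+'t}dt .
\]

We take $G_0=S+N$ in real Jordan form, and attach to it a diagonal matrix $J$, block by block. For a chain of length $k$ at the eigenvalue zero, $N$ has ones just below the diagonal, $J=\diag(0,\dots,k-1)$ and $S=0$. For a chain at $\pm i\theta$, these $N$ and $J$ are replaced by $N\otimes I_2$ and $J\otimes I_2$, and $S=I_k\otimes\left(\begin{smallmatrix}0&-\theta\\ \theta&0\end{smallmatrix}\right)$. Let $\Pi$ be the orthogonal projection on $\ker J$. Then $S'=-S$, the matrix $S$ commutes with $N,N',J,\Pi$, and
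\begin{equation}\label{jordan}
\rho^JN\rho^{-J}=\rho N\quad(\rho>0),\qquad \Pi N=0,\qquad \Pi+NN'=I .
\end{equation}
Put
\[
\av(X)=\lim_{t\to\infty}\frac1t\int_0^te^{Ss}Xe^{-Ss}ds,\qquad B=\Pi A_0,\qquad\Omega=\av(BB').
\]
The map $\av$ is the orthogonal projection on the kernel of the skew-adjoint map $X\mapsto SX-XS$. It preserves traces and positivity, and factors commuting with $S$ can be taken outside it. Let $\cS$ be the space of symmetric matrices commuting with $S$. For $c\in\cS$ and a matrix $m$ of the same shape as $B'$, set
\[
\cL(c,m)=Nc+cN'+\av(Bm+m'B')\in\cS .
\]
A triple $(c,m,y)$, with $y$ a vector, is \emph{admissible} if
\begin{equation}\label{adm}
c\in\cS,\qquad c>0,\qquad\cL(c,m)+\Omega=\av(yy').
\end{equation}
Its \emph{cost} is $\cI=\frac12\|(m+B')c^{-1/2}\|^2$. The limit set for the imaginary axis is
\begin{equation}\label{K}
\cK=\text{closure of }\{(mc^{-1},c^{-1}):\ (c,m,y)\text{ is admissible and }\cI\le1\}.
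\end{equation}
We show in the Appendix that $\cK$ is compact and that its projection on the first coordinate has nonempty interior.

\medskip\noindent\textbf{Example.} Let $p=r=1$, $F=0$ and $A=1$. The conditions become $m\ge-1/2$ and $(m+1)^2\le2c$. The ratio $m/c$ then ranges over $[-4,1/2]$, with the end points at $m=-1/2$ and $m=1$.

\medskip
The two main theorems are proved in Sections 5 and 6 respectively.

\begin{theorem}\label{main}
Assume (a), and define $\Delta_{iT}$ by $\hat F_T-F=\Delta_{-T}R_-+\Delta_{0T}R_0+\Delta_{+T}R_+$. If (b*) holds, then
\begin{align}
\sqrt{T/(2L)}\;\Delta_{-T}&\cl\{AH\Gamma^{-1/2}:\|H\|\le1\},\label{m-}\\
\Delta_{0T}\,(T/L)^{I+J}&\cl\{Ag:(g,P)\in\cK\},\label{m0}\\
\Delta_{+T}\,e^{G_+T}/\sqrt{2\log T}&\cl\{AH\Lambda^{-1/2}:\|H\|\le1\}.\label{m+}
\end{align}
If (b*) fails, then $\PP(\hat F_T\to F)=0$.
\end{theorem}

In each line $H$ or $g$ ranges over a set with nonempty interior, so the normalization is exact for every column.

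\begin{theorem}\label{const}
Assume (a) and (b*), and let $\lambda_0$ be the smallest real part of an eigenvalue of $F$. The following hold almost surely as $T\to\infty$.

(i) If $\lambda_0<0$, then $\lambda_{\min}(C_T)/T\to\mu=\|\Gamma^{-1/2}R_-\|_\op^{-2}$ and
\[
\limsup\sqrt{T/(2L)}\,\|\hat F_T-F\|=\|A\|_\op\,\mu^{-1/2}.
\]

(ii) If $\lambda_0=0$, then
\begin{gather}
\frac{T^2}{L}\,C_T^{-1}\cl\mathcal Q=\{Q\ge0:\ F'Q+QF=0,\ \Tr(A'QA)\le8\},\label{c1}\\
\liminf\frac{L}{T^2}\,\lambda_{\min}(C_T)=\min_v\frac{\|A'v\|^2}{4(\|v\|^2+|v'v|)},\label{c2}\\
\frac TL\Tr(\hat F_T-F)\cl[-4,\tfrac12],\label{c3}\\
\limsup\frac TL\,\|\hat F_T-F\|=\max_{(g,P)\in\cK}\|Ag\Pi R_0\|\in(0,\infty).\label{c4}
\end{gather}
In \eqref{c2}, $v$ runs over the complex eigenvectors of $F'$ with eigenvalue on the imaginary axis, and $v'v=\sum v_j^2$. If $AA'=\sigma^2I$ and $\det F=0$, the constant in \eqref{c4} is $4$.

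(iii) If $\lambda_0>0$, let $k$ be the largest length of a Jordan chain with real part $\lambda_0$. Then $\mu=\liminf e^{-2\lambda_0T}T^{2k-2}\lambda_{\min}(C_T)$ lies in $(0,\infty)$, and
\[
\limsup\frac{e^{\lambda_0T}}{T^{k-1}\sqrt{2\log T}}\,\|\hat F_T-F\|=\|A\|_\op\,\mu^{-1/2}.
\]
\end{theorem}

Each case implies \eqref{old}, and \eqref{c2} reduces to \eqref{DVlaw} in the Example.

Two conventions are used in the proofs. First, $O(T^{a+})$ means $O(T^{a+\delta})$ a.s.\ for every $\delta>0$, and similarly for $O(n^{a+})$. Second, random variables $\xi_n$ are \emph{of size} $b_n$ if $(\EE\|\xi_n\|^j)^{1/j}=O(b_n)$ for every $j$. By Markov's inequality and the Borel--Cantelli lemma, variables of size $n^a(\log n)^b$ are $O(n^{a+})$. We abbreviate the Burkholder--Davis--Gundy inequality to BDG.

\section{Eigenvalues in the Right Half Space}

In this section $F=G_+$ and $A=A_+$. A set $\mathcal T\subset[0,\infty)$ is \emph{relatively dense} if it meets every subinterval of some fixed length.

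\begin{theorem}\label{thm+}
Assume (a).

(i) For some $\kappa>0$, $e^{-FT}C_Te^{-F'T}=\Lambda+O(e^{-\kappa T})$ a.s. The matrix $\Lambda$ is a.s.\ positive definite if (b*) holds, and is singular otherwise.

(ii) As $T\to\infty$ in any nonrandom relatively dense set,
\[
M_Te^{-F'T}/\sqrt{2\log T}\cl\{H\Lambda^{1/2}:\|H\|\le1\}.
\]
\end{theorem}

The proof rests on two classical facts, which we prove in the form needed. The extra coordinate in the first is a device of Finkelstein \cite{Fi}. For $\Sigma\ge0$ let $\mathcal E(\Sigma)=\{\Sigma^{1/2}x:\|x\|\le1\}$. This set has support function $(u'\Sigma u)^{1/2}$, so a linear map $D$ sends it onto $\mathcal E(D\Sigma D')$.

\begin{lemma}\label{ell}
Let $V_t$ be a vector process and $v_t$ a real process. Suppose that $\limsup(u'V_t+av_t)=(u'\Sigma u+a^2)^{1/2}$ a.s.\ for each fixed $(u,a)$. Then $V_t\cl\mathcal E(\Sigma)$.
\end{lemma}

\begin{proof}
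Apply the hypothesis to all rational $(u,a)$. Almost surely $(V_t,v_t)$ is bounded, and its compact set of limit points has the same support function as $\mathcal E(\diag(\Sigma,1))$. So it lies in this ellipsoid and contains its extreme points. These include $(\Sigma^{1/2}x,(1-\|x\|^2)^{1/2})$ for all $x$ in the range of $\Sigma$ with $\|x\|\le1$. Now project on the first coordinate.
\end{proof}

\begin{lemma}\label{ou}
Let $V$ be an OU process with a stable drift matrix $D$, deterministic $V_0$ and limiting covariance $\Sigma\ge0$. Then $V_t/\sqrt{2\log t}\cl\mathcal E(\Sigma)$ along any nonrandom relatively dense set $\mathcal T$.
\end{lemma}

\begin{proof}
We may append to $V$ an independent scalar OU process with limiting variance one. By Lemma \ref{ell} it therefore suffices to show that $\limsup_{\mathcal T}u'V_t/\sqrt{2\log t}=(u'\Sigma u)^{1/2}$ for every such $V$ and every $u$.

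The variance of $u'V_t$ is at most $u'\Sigma u$, and $\EE\sup_{[n,n+1]}\|V_t\|$ is bounded in $n$. Gaussian concentration for these suprema and the Borel--Cantelli lemma give the upper bound, along all $t$.

For the lower bound fix $\delta>0$, and choose $t_n\in\mathcal T$ with bounded gaps, all larger than a large constant. The variables $u'(V_{t_n}-e^{D(t_n-t_{n-1})}V_{t_{n-1}})$ are independent centered Gaussians with variance at least $(1-\delta)u'\Sigma u$. By the upper bound, the subtracted term is eventually at most $\delta\sqrt{2\log t_n}$ in modulus. Since $\log t_n\sim\log n$, the second Borel--Cantelli lemma gives the result on letting $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm+}]
(i) Take $0<2\kappa<\lambda_0$ and let $Z_t=e^{-Ft}Y_t=Y_0+\int_0^te^{-Fs}A\,dW_s$. By BDG, $\sup_{t\ge a}\|Z_t-Z\|$ is of size $e^{-2\kappa a}$, so $Z_t-Z=O(e^{-\kappa t})$ a.s. The expansion follows from
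\[
e^{-FT}C_Te^{-F'T}=\int_0^Te^{-Fs}Z_{T-s}Z_{T-s}'e^{-F's}ds .
\]
Let $\Lambda(z)=\int_0^\infty e^{-Fs}zz'e^{-F's}ds$. Then $x'\Lambda(z)x=0$ if and only if $x'F^jz=0$ for all $j$. So $\Lambda(z)>0$ exactly when $\det[z:Fz:\cdots:F^{p-1}z]\ne0$. This polynomial in $z$ is not identically zero if and only if $F$ has a cyclic vector, which is (b*). Finally, $Z$ has a density by (a).

(ii) For fixed $z$, the process $\Xi_T(z)=\int_0^TdW_t\,z'e^{-F'(T-t)}$ is a stable OU process with independent rows of limiting covariance $\Lambda(z)$. Define it for all $z$ at once by linearity from a basis $e_1,\dots,e_p$. Apply Lemma \ref{ou} to $(\Xi_T(e_1),\dots,\Xi_T(e_p))$ and take linear images. On one event of probability one, and for every $z$, $\Xi_T(z)/\sqrt{2\log T}$ is bounded with limit set $\{H\Lambda(z)^{1/2}:\|H\|\le1\}$. In particular we may put $z=Z$.

For $n\le T\le n+1$ and $a=n/2$,
\begin{align*}
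M_Te^{-F'T}-\Xi_T(Z)={}&\big(M_ae^{-F'a}-\Xi_a(Z_a)\big)e^{-F'(T-a)}+\Xi_T(Z_a-Z)\\
&+\Big(\int_a^TdW_t\,(Z_t-Z_a)'e^{-F'(n-t)}\Big)e^{-F'(T-n)} .
\end{align*}
By the BDG and H\"older inequalities, the supremum of each term over $T\in[n,n+1]$ is of size $e^{-\kappa n}$. Hence the left side tends to zero a.s.
\end{proof}

\begin{remark}
Part (ii) shows that the bound $M_Te^{-F'T}=O(1)$ in \cite[Corollary 3.1(ii)]{BL} holds in probability but not almost surely.
\end{remark}

\section{Eigenvalues on the Left Half Space}

The stable case is standard, and we record it first.

\begin{theorem}\label{thm-}
If $F=G_-$ and (a) holds, then $C_T/T\to\Gamma>0$ a.s.\ and $M_T/\sqrt{2TL}\cl\{H\Gamma^{1/2}:\|H\|\le1\}$.
\end{theorem}

\begin{proof}
The process differs from the stationary solution by an exponentially small term, so the first claim follows from the ergodic theorem and (a). Let $\beta$ be an independent scalar Brownian motion. The continuous martingale $\Tr(\Theta M_T')+a\beta_T$ has quadratic variation asymptotic to $T(\Tr(\Theta\Gamma\Theta')+a^2)$. It is a time-changed Brownian motion, so the law of the iterated logarithm verifies the hypothesis of Lemma \ref{ell}.
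\end{proof}

For the rest of the section $F=G_0=S+N$ and $A=A_0$.

\begin{theorem}\label{thm0}
Assume (a) and put $h=T/L$. Then
\begin{equation}\label{joint}
\big(M_TC_T^{-1}h^{I+J},\ L\,h^{I+J}C_T^{-1}h^{I+J}\big)\cl\cK .
\end{equation}
Moreover,
\begin{equation}\label{crude}
\sup_{t\le T}\|T^{-J}Y_t\|=O(T^{1/2+}),\qquad M_TT^{-I-J}=O(T^{0+}).
\end{equation}
\end{theorem}

We measure time in units of $h$. By \eqref{jordan}, for any $h\ge1$ the process $X_s=h^{-1/2}h^{-J}Y_{hs}$ and the Brownian motion $\beta_s=h^{-1/2}W_{hs}$ satisfy
\begin{equation}\label{scaled}
dX_s=F_hX_s\,ds+A_h\,d\beta_s,\qquad F_h=hS+N,\qquad A_h=h^{-J}A=B+O(1/h).
\end{equation}
The \emph{statistics} of a solution of \eqref{scaled} on $[0,\ell]$ are
\[
c^X=\frac1\ell\int_0^\ell X_sX_s'\,ds,\qquad m^X=\frac1\ell\int_0^\ell d\beta_s\,X_s',\qquad y^X=\frac{X_\ell}{\sqrt\ell}.
\]
For $h=T/L$ and $\ell=L$ we call them $c(T),m(T),y(T)$. Thus
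\begin{equation}\label{cm}
c(T)=L^{-1}h^{-I-J}C_Th^{-I-J},\qquad m(T)=L^{-1}M_Th^{-I-J},
\end{equation}
and the left side of \eqref{joint} is $(m(T)c(T)^{-1},c(T)^{-1})$.

The next two lemmas supply the upper and the lower bound. In both, $\PP_x$ refers to \eqref{scaled} with $X_0=x$. The changes of drift are affine in $X$, so Girsanov's theorem applies by the linear growth criterion \cite[Corollary 3.5.16]{KS}.

\begin{lemma}\label{upper}
Let $q$ be a positive definite matrix and $\mathcal D\subset\RR^p$ a Borel set. Put
\[
\Phi=\det(I+q^{-1}c^X)^{-r/2}\exp\Big\{\frac\ell2\big\|(m^X+A_h')(c^X+q)^{-1/2}\big\|^2\Big\}\mathbf 1\{X_\ell\in\mathcal D\}.
\]
Then $\int_{\RR^p}\EE_x\Phi\,dx=\operatorname{vol}(\mathcal D)$ for all $h\ge1$ and $\ell>0$.
\end{lemma}

\begin{proof}
Fix an $r\times p$ matrix $\Theta$. Under the measure with density $\exp\{\ell\Tr(m^X\Theta')-\frac\ell2\Tr(\Theta c^X\Theta')\}$, the drift matrix of $X$ is $F_h+A_h\Theta$. So $X_\ell$ is $e^{\ell(F_h+A_h\Theta)}x$ plus a random vector whose law does not depend on $x$. As $\Tr F_h=0$, this linear map has determinant $e^{\ell\Tr(A_h\Theta)}$. Integration in $x$ gives
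\[
\int\EE_x\Big[\exp\Big\{\ell\Tr\big((m^X+A_h')\Theta'\big)-\frac\ell2\Tr(\Theta c^X\Theta')\Big\}\mathbf 1\{X_\ell\in\mathcal D\}\Big]dx=\operatorname{vol}(\mathcal D).
\]
Average over $\Theta$ with independent $N(0,(\ell q)^{-1})$ rows. By Tonelli's theorem and completion of the square, the expression in brackets becomes $\Phi$.
\end{proof}

\begin{lemma}\label{lower}
Let $(c,m,y)$ be admissible with cost $\cI$, and let $\ep>0$. For all sufficiently large $h$ and $\ell$, and all $\|x\|\le1$,
\[
\PP_x\big(\|c^X-c\|+\|m^X-m\|<\ep\big)\ge e^{-\ell(\cI+\ep)} .
\]
\end{lemma}

\begin{proof}
We change the measure so that $X$ is a stable OU process $\xi$ plus a deterministic path $\phi$ that grows to $\sqrt\ell\,y$ near time $\ell$.

Let $\tilde g=(m+B')c^{-1}$ and $K=N+\av(B\tilde g)$. By Lemma \ref{set}(i), $-K$ is stable and $c=c_\xi+c_\phi$, where $c_\xi,c_\phi\in\cS$ are the unique solutions of
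\[
Kc_\xi+c_\xi K'=\Omega,\qquad Kc_\phi+c_\phi K'=\av(yy').
\]
By Lemma \ref{alg}(i), $c_\xi>0$. Put $g_\xi=\tilde g-B'c_\xi^{-1}$. Then
\[
K_\xi:=N+\av(Bg_\xi)=K-\Omega c_\xi^{-1}=-c_\xi K'c_\xi^{-1}
\]
is stable, and $K_\xi c_\xi+c_\xi K_\xi'+\Omega=0$. Also $\Tr(B'c_\xi^{-1}B)=\Tr(\Omega c_\xi^{-1})=2\Tr K=2\Tr(B\tilde g)$, so that $\Tr(g_\xi c_\xi g_\xi')=\Tr(\tilde gc_\xi\tilde g')$. It follows that
\begin{equation}\label{match}
\tilde gc_\phi+g_\xi c_\xi=m,\qquad\tfrac12\Tr(\tilde gc_\phi\tilde g'+g_\xi c_\xi g_\xi')=\tfrac12\Tr(\tilde gc\tilde g')=\cI .
\end{equation}

Define
\[
\phi_s=\sqrt\ell\,e^{-(\ell-s)(F_h+A_h\tilde g)}y,\qquad\xi_s=X_s-\phi_s,\qquad u_s=\tilde g\phi_s+g_\xi\xi_s .
\]
Let $\QQ$ be the Girsanov measure under which $\tilde\beta_s=\beta_s-\int_0^su_t\,dt$ is a Brownian motion on $[0,\ell]$. Then
\[
d\xi_s=(F_h+A_hg_\xi)\xi_s\,ds+A_h\,d\tilde\beta_s .
\]
All limits below are taken as $h,\ell\to\infty$, uniformly in $\|x\|\le1$.

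Lemma \ref{fast} applies to $-(F_h+A_h\tilde g)$ and to $F_h+A_hg_\xi$, whose averaged parts are $-K$ and $K_\xi$. The first application gives $\|\phi_s\|=O(\sqrt\ell\,e^{-\kappa(\ell-s)})$ and $\ell^{-1}\int_0^\ell\phi\phi'\,ds\to c_\phi$. In particular $\xi_0$ is bounded. The second shows that under $\QQ$ the Gaussian process $\xi$ has mean $O(e^{-\kappa s})$ and covariances $O(e^{-\kappa|t-s|})$, and that the mean of $\ell^{-1}\int_0^\ell\xi\xi'\,ds$ tends to $c_\xi$. By the Gaussian fourth moment formula, the entries of this matrix have variance $O(1/\ell)$.

The term $\ell^{-1}\int_0^\ell\|\phi\|\|\xi\|\,ds$ has mean $O(\ell^{-1/2})$. The terms $\ell^{-1}\int_0^\ell d\tilde\beta\,X'$ and $\ell^{-1}\int_0^\ell u'd\tilde\beta$ have second moments $O(1/\ell)$. Hence, by \eqref{match}, in $\QQ$-probability,
\[
c^X\to c,\qquad m^X\to m,\qquad
\frac1\ell\log\frac{d\QQ}{d\PP_x}=\frac1\ell\int_0^\ell u'd\tilde\beta+\frac1{2\ell}\int_0^\ell\|u\|^2ds\to\cI .
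\]
So, with $\QQ$-probability at least $1/2$, the event in the lemma occurs and $d\PP_x/d\QQ\ge e^{-\ell(\cI+\ep/2)}$. This proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm0}]
\emph{Step 1: passage to a sequence.} Fix $0<\ep<1/2$. Let $T_n=\exp(n^{1-\ep})$, $L_n=(1-\ep)\log n$ and $h_n=T_n/L_n$. Let $X^n$ be the rescaled process with $h=h_n$, and let $(c_n,m_n,y_n)$ be its statistics on $[0,L_n]$.

We have $X_s=e^{F_hs}(X_0+\int_0^se^{-F_ht}A_h\,d\beta_t)$, and $\|e^{F_hs}\|=\|e^{Ns}\|$ is bounded by a polynomial in $|s|$ that does not depend on $h$. By BDG, $\sup_{s\le2L_n}\|X_s^n\|$, $c_n$, $m_n$ and $y_n$ are of size $(\log n)^b$ for some $b$. They are therefore $O(n^{0+})$.

For $T\in[T_n,T_{n+1}]$, the ratios $h/h_n$ and $L/L_n$ are $1+O(n^{-\ep})$. The additional rescaled time interval $[L_n,T_{n+1}/h_n]$ has length $O(n^{-\ep}\log n)$. BDG on this interval and \eqref{cm} give
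\begin{equation}\label{osc}
\sup_{T_n\le T\le T_{n+1}}\big(\|c(T)-c_n\|+\|m(T)-m_n\|\big)=O(n^{-\ep/2+}).
\end{equation}
Since $n$ and $L$ are $O(T^{0+})$, these bounds also prove \eqref{crude}.

\emph{Step 2: the equation in \eqref{adm}.} It\^o's formula for $X^nX^{n\prime}$ gives
\[
y_ny_n'-L_n^{-1}X_0^nX_0^{n\prime}=h_n(Sc_n-c_nS)+Nc_n+c_nN'+A_{h_n}m_n+m_n'A_{h_n}'+A_{h_n}A_{h_n}' .
\]
Here $1/h_n$ and $X_0^n$ decay faster than any power of $n$. Dividing by $h_n$ shows that $Sc_n-c_nS=O(n^{-1})$, and hence $c_n-\av(c_n)=O(n^{-1})$. Applying $\av$ to the identity gives
\[
\cL(\av(c_n),m_n)+\Omega=\av(y_ny_n')+O(n^{-1}).
\]
The map $\cL$ is onto by Lemma \ref{alg}(ii). So there are $(c_n^\circ,m_n^\circ)=(c_n,m_n)+O(n^{-1})$, with $c_n^\circ\in\cS$, for which $\cL(c_n^\circ,m_n^\circ)+\Omega=\av(y_ny_n')$ exactly. With $(c_*,m_*)$ from Lemma \ref{alg}(iii), the same equation holds for
\[
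\hat c_n=c_n^\circ+n^{-\ep}c_*,\qquad\hat m_n=m_n^\circ+n^{-\ep}m_* .
\]

\emph{Step 3: the cost.} On an extension of the probability space, let $\zeta$ be uniform on the unit ball and independent of $W$. The process
\[
\bar X^n_s=X_s^n+n^{-2\ep}e^{F_{h_n}s}\zeta
\]
solves \eqref{scaled}, and its initial state is uniform on a ball of radius $n^{-2\ep}$. Its statistics satisfy $(\bar c_n,\bar m_n)=(c_n,m_n)+O(n^{-2\ep+})$ by the estimates of Step 1.

Let $\Phi_n$ be the variable of Lemma \ref{upper} for $\bar X^n$, with $\ell=L_n$, $q=n^{-\ep}c_*$, and $\mathcal D$ the centered ball of radius $n^\ep$. The lemma gives $\EE\Phi_n\le n^{3p\ep}$. Hence a.s.\ $\Phi_n\le n^{1+\ep+3p\ep}$ for large $n$. For large $n$ we also have $\bar X^n_{L_n}\in\mathcal D$ and $\det(I+q^{-1}\bar c_n)^{r/2}\le n^{pr\ep}$. Taking logarithms,
\[
\tfrac12\big\|(\bar m_n+A_{h_n}')(\bar c_n+q)^{-1/2}\big\|^2\le\rho_\ep:=\frac{1+\ep(1+3p+pr)}{1-\ep}.
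\]
Now $\bar c_n+q\ge n^{-\ep}c_*$ and $\hat c_n=\bar c_n+q+o(n^{-\ep})$. Thus $\hat c_n\ge(1-o(1))(\bar c_n+q)>0$ and $\hat c_n^{-1/2}=O(n^{\ep/2})$. Also $\hat m_n+B'=\bar m_n+A_{h_n}'+O(n^{-\ep})$. Therefore $(\hat c_n,\hat m_n,y_n)$ is admissible for large $n$, with cost at most $\rho_\ep+o(1)$.

For any $\rho>\rho_\ep$, the pair $(\hat m_n\hat c_n^{-1},\hat c_n^{-1})$ thus eventually lies in the compact set $\cK_\rho$ of Lemma \ref{set}(iii). In particular it is bounded. By \eqref{osc}, $c(T)-\hat c_n$ and $m(T)-\hat m_n$ tend to zero uniformly for $T\in[T_n,T_{n+1}]$. Hence $c(T)^{-1}-\hat c_n^{-1}\to0$, and
\[
m(T)c(T)^{-1}-\hat m_n\hat c_n^{-1}=\big[m(T)-\hat m_n+\hat m_n\hat c_n^{-1}(\hat c_n-c(T))\big]c(T)^{-1}\to0 .
\]
So the left side of \eqref{joint} is a.s.\ bounded, with all limit points in $\cK_\rho$. Letting $\ep\to0$ along a sequence places them in $\bigcap_{\rho>1}\cK_\rho=\cK$.

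\emph{Step 4: every point of $\cK$ is a limit point.} Fix an admissible $(c,m,y)$ with $\cI<1$, and $\ep>0$ with $(1+\ep)(\cI+\ep)<1$. Now take $T_n=\exp(n^{1+\ep})$, with the corresponding $L_n$, $h_n$ and $X^n$. The numbers $s_n=T_{n-1}/h_n$ decay faster than any power of $n$, and $\EE\|X_s^n\|^2=O(h_n^{-1}+s_n)$ for $s\le s_n$. Hence, a.s., $X^n_{s_n}\to0$ and the contribution of $[0,s_n]$ to $c(T_n)$ and $m(T_n)$ tends to zero.

Let $E_n$ be the event of Lemma \ref{lower} for the process $X^n_{s_n+\cdot}$, with $\ell=L_n-s_n$. It belongs to $\mathcal F_{T_n}$, where $(\mathcal F_t)$ is the filtration of $W$. By the Markov property, a.s.\ for large $n$,
\[
\PP(E_n\mid\mathcal F_{T_{n-1}})\ge n^{-(1+\ep)(\cI+\ep)} .
\]
These bounds have a divergent sum, so by L\'evy's conditional Borel--Cantelli lemma $E_n$ occurs infinitely often a.s. Letting $\ep\to0$ shows that $(c,m)$ is a.s.\ a limit point of $(c(T),m(T))$. Thus $(mc^{-1},c^{-1})$ is a.s.\ a limit point in \eqref{joint}. Countably many such points are dense in $\cK$ by Lemma \ref{set}(iii), and the set of limit points is closed.
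\end{proof}

\section{General Ornstein--Uhlenbeck Processes}

We return to a general $F$, and write $C_{iT}$ and $M_{iT}$ for the matrices $C_T$ and $M_T$ formed from $U_i$. Put
\[
D_T=\diag(D_{-T},D_{0T},D_{+T})=\diag(T^{-1/2}I,\ T^{-I-J},\ e^{-G_+T}),\qquad\Sigma_T=D_TRC_TR'D_T' .
\]
Let $\Sigma_T^\circ$ be the block diagonal part of $\Sigma_T$. The interaction between the blocks is smaller than a negative power of $T$, which makes it negligible on our logarithmic scales.

\begin{lemma}\label{mix}
Under (a) and (b*), $M_TR'D_T'=O(T^{0+})$ and $\Sigma_T^{-1}=(\Sigma_T^\circ)^{-1}+O(T^{-1/2+})$.
\end{lemma}

\begin{proof}
Theorems \ref{thm+}, \ref{thm-} and \ref{thm0} give the first claim, and also $(\Sigma_T^\circ)^{-1}=O(T^{0+})$. By a Neumann series, it remains to show that the off-diagonal blocks of $\Sigma_T$ are $O(T^{-1/2+})$.

For $i\in\{-,0\}$, the $(+,i)$ block has norm at most
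\[
\int_0^T\|e^{-G_+(T-t)}Z_t\|\,dt\cdot\sup_{t\le T}\|D_{iT}U_{it}\|,\qquad Z_t=e^{-G_+t}U_{+t}.
\]
The integral is a.s.\ bounded. The supremum is $O(T^{-1/2+})$ by Lemma \ref{ou} and \eqref{crude}.

For the $(-,0)$ block let $V=\int_0^TU_{-t}U_{0t}'\,dt$. It\^o's formula gives
\[
G_-V+VG_0'=\big[U_{-t}U_{0t}'\big]_{t=0}^{t=T}-A_-M_{0T}-M_{-T}'A_0'-TA_-A_0' .
\]
Multiply on the right by $T^{-3/2}T^{-J}$. By \eqref{jordan}, \eqref{crude}, Lemma \ref{ou} and Theorem \ref{thm-}, the block $\tilde V=T^{-3/2}VT^{-J}$ satisfies
\[
G_-\tilde V+\tilde V(S+N/T)'=O(T^{-1/2+}).
\]
The linear operator on the left converges to $X\mapsto G_-X-XS$. This is invertible, because $G_-$ and $S$ have no common eigenvalue. Hence $\tilde V=O(T^{-1/2+})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (b*). Since $(\hat F_T-F)R^{-1}D_T^{-1}=AM_TR'D_T'\Sigma_T^{-1}$, Lemma \ref{mix} gives
\[
\Delta_{iT}D_{iT}^{-1}=AM_{iT}C_{iT}^{-1}D_{iT}^{-1}+O(T^{-1/2+}),\qquad i\in\{-,0,+\}.
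\]
Multiply on the right by $(2L)^{-1/2}$, $L^{-I-J}$ and $(2\log T)^{-1/2}$ respectively. Theorems \ref{thm-}, \ref{thm0} and \ref{thm+} then yield \eqref{m-}--\eqref{m+}.

Now suppose that (b*) fails. Then $\Lambda$ is singular, so Theorem \ref{thm+}(i) gives $\det C_{+T}=O(e^{(2\Tr G_+-\kappa)T})$. The matrices $C_{-T}$ and $C_{0T}$ grow at most polynomially. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Therefore
\begin{equation}\label{deficit}
\limsup T^{-1}\log\det C_T<2\Tr G_+\quad\text{a.s.}
\end{equation}
On the other hand, It\^o's formula gives $\hat F_TC_T+C_T\hat F_T'=Y_TY_T'-Y_0Y_0'-TAA'$. So $\Psi=C_T^{-1/2}\hat F_TC_T^{1/2}$ and $w=C_T^{-1/2}Y_T$ satisfy $\Psi+\Psi'\le ww'$. Let $s(\cdot)$ be the sum of the positive real parts of the eigenvalues of a matrix; it is a continuous function. Compress the last inequality to the invariant subspace of $\Psi$ belonging to the eigenvalues with positive real parts, and take traces. This gives
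\[
2s(\hat F_T)=2s(\Psi)\le\|w\|^2=\frac{d}{dT}\log\det C_T .
\]
On the event $\{\hat F_T\to F\}$ we get $\liminf T^{-1}\log\det C_T\ge2s(F)=2\Tr G_+$. By \eqref{deficit}, this event is null.
\end{proof}

\section{Exact Constants}

\begin{proof}[Proof of Theorem \ref{const}]
By Lemma \ref{mix},
\begin{equation}\label{inv}
C_T^{-1}=R'D_T'\Sigma_T^{-1}D_TR=\sum_iR_i'C_{iT}^{-1}R_i+\|D_T\|^2\,O(T^{-1/2+}).
\end{equation}
We also use the identity $\max_{\|H\|\le1}\|AHX\|=\|A\|_\op\|X\|_\op$.

\medskip\noindent\underline{Case 1:} $\lambda_0<0$.
The stable block dominates. By \eqref{inv}, $TC_T^{-1}\to R_-'\Gamma^{-1}R_-$. By Theorem \ref{main}, $\sqrt{T/(2L)}(\hat F_T-F)\cl\{AH\Gamma^{-1/2}R_-:\|H\|\le1\}$. This proves (i).

\medskip\noindent\underline{Case 2:} $\lambda_0=0$.
There is no stable block, $\|D_T\|=O(1/T)$, and $(T/L)^{-J}\to\Pi$. Theorems \ref{main} and \ref{thm0} and \eqref{inv} give
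\begin{equation}\label{proj}
\frac TL(\hat F_T-F)\cl\{Ag\Pi R_0:(g,P)\in\cK\},\qquad
\frac{T^2}LC_T^{-1}\cl\{R_0'\Pi P\Pi R_0:(g,P)\in\cK\}.
\end{equation}
By Lemmas \ref{set}(ii) and \ref{points}(i), the second set consists of all $Q=R_0'PR_0$ with $P\in\cS$, $P=\Pi P\Pi\ge0$ and $\Tr(B'PB)\le8$. For these we have $PN=0$ and $A'QA=B'PB$, so $Q\in\mathcal Q$.

Conversely, let $Q\in\mathcal Q$. Then $F$ preserves $\ker Q$, and it acts on $\RR^p/\ker Q$ as a skew-adjoint operator for the inner product $Q$. Diagonalizing this operator unitarily gives
\begin{equation}\label{sumv}
Q=\sum_j\operatorname{Re}(v_jv_j^*),
\end{equation}
where the $v_j$ are eigenvectors of $F'$ with eigenvalues on the imaginary axis. Each such eigenvector is $R_0'w$, with $w$ an eigenvector of $G_0'=-S+N'$. Then $N'w=0$, so $w=\Pi w$ and $w$ is an eigenvector of $S$. Hence $Q$ has the form described above, and \eqref{c1} follows.

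For any such eigenvector $v$, the matrix $Q_v=\operatorname{Re}(vv^*)$ satisfies $F'Q_v+Q_vF=0$, and $\Tr(A'Q_vA)=\|A'v\|^2$ is positive by (a). Choose the phase of $v$ so that $v'v\ge0$. The real and imaginary parts of $v$ are then orthogonal, and $\lambda_{\max}(Q_v)=(\|v\|^2+|v'v|)/2$. By \eqref{sumv} and subadditivity, the maximum of $\lambda_{\max}$ over $\mathcal Q$ is attained at some $8Q_v/\|A'v\|^2$. This proves \eqref{c2}.

Next, $\Tr(Ag\Pi R_0)=\Tr(Bg)$. By Lemmas \ref{set}(ii) and \ref{points}, this has minimum $-4$ and maximum $1/2$ over $\cK$. The limit points of a continuous real function form an interval, which gives \eqref{c3}. Formula \eqref{c4} follows from \eqref{proj}, and the constant is positive by \eqref{c3}.

If $AA'=\sigma^2I$, then $\sigma\|c^{-1/2}\Pi R_0\|=\|c^{-1/2}B\|$. For a triple of cost at most one, Lemma \ref{set}(ii) gives
\[
\|Amc^{-1}\Pi R_0\|\le\|mc^{-1/2}\|\,\|c^{-1/2}B\|\le\sqrt2\cdot\sqrt8=4 .
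\]
By Lemma \ref{points}(i), the first set in \eqref{proj} contains $-\frac12AA'Q$ for every $Q\in\mathcal Q$. If $\det F=0$, take a real unit vector $v$ with $F'v=0$, and $Q=8vv'/\sigma^2$. This gives a point of norm $4$.

\medskip\noindent\underline{Case 3:} $\lambda_0>0$.
Take $R=I$. By the Jordan form, $e^{\lambda_0T}T^{1-k}e^{-FT}=E(T)+o(1)$, where $E$ is a nonzero matrix trigonometric polynomial. For each $t$ and each $\delta>0$, the set $\{T\ge0:\|E(T)-E(t)\|<\delta\}$ is relatively dense, by almost periodicity. Theorem \ref{thm+}(i) therefore gives
\[
\mu^{-1/2}=\sup_t\|\Lambda^{-1/2}E(t)\|_\op\in(0,\infty).
\]
Moreover,
\[
\frac{e^{\lambda_0T}}{T^{k-1}\sqrt{2\log T}}(\hat F_T-F)=A\,\frac{M_Te^{-F'T}}{\sqrt{2\log T}}\,\Lambda^{-1}E(T)+o(1).
\]
Theorem \ref{thm+}(ii) along $[0,\infty)$ bounds the upper limit of the norm by $\|A\|_\op\mu^{-1/2}$. The same theorem along the sets above, for rational $t$ and $\delta$, gives the reverse inequality.
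\end{proof}

\noindent\textbf{Concluding remarks and discussion}

\medskip
The state equation of a continuous autoregression of order $p$ has a companion drift matrix and satisfies (a) and (b*), so both main theorems apply whatever its roots are. If all roots are zero, the $p$ coefficients are estimated with exact almost sure orders $L/T,(L/T)^2,\dots,(L/T)^p$. In a cointegrated model, \eqref{m0} gives the exact form of superconsistency along the common trends, and the limit set is not affected by the stable or explosive dynamics.

Some questions remain. The constant in \eqref{c4} is the value of a finite-dimensional maximization, which we have evaluated only for isotropic noise and singular $F$. We have not described the joint limit set of the three blocks. Finally, the proofs use Gaussian noise and continuous observation, and autoregressions with general innovations would need a further approximation argument.

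\section{Appendix}

Here $F=S+N$ and (a) holds. All statements are deterministic.

\subsection{Averaging over Imaginary Eigenvalues}

\begin{lemma}\label{alg}
(i) $\Omega\Omega^\dagger=\Pi$. If $K=\pm(N+\av(Bg))$ for some $g$, then $(K,\Omega)$ is controllable. If in addition $Kc+cK'\ge\Omega$ for some $c>0$, then $-K$ is stable.

(ii) The linear map $\cL$ is onto $\cS$.

(iii) There is a pair $(c_*,m_*)$ with $c_*\in\cS$, $c_*>0$ and $\cL(c_*,m_*)=0$.
\end{lemma}

\begin{proof}
(i) Clearly $\Omega=\Pi\Omega\Pi$. The orthogonal projection $E$ on $\ker\Omega$ commutes with $S$, so $\|EB\|^2=\Tr(E\Omega)=0$. Since $\Pi F=S\Pi$, we get $E\Pi F^jA=S^jEB=0$ for all $j$. Thus $E\Pi=0$ by (a), and $\Omega$ and $\Pi$ have the same range.

Suppose that $v^*K=\lambda v^*$ and $v^*\Omega=0$. Then $v^*\Pi=0$, so $\pm v^*N=\lambda v^*$. As $N$ is nilpotent, $v^*N=0$. Hence $v^*=v^*(\Pi+NN')=0$, and controllability follows from the Hautus eigenvector test. For the last claim, every left eigenvector satisfies $2\operatorname{Re}\lambda\;v^*cv\ge v^*\Omega v>0$.

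(ii) Let $Q\in\cS$ be orthogonal to the range of $\cL$. Varying $m$ and $c$ gives $QB=0$ and $QN+N'Q=0$. Then $Q\Omega=0$, so $Q\Pi=0$ and $QN^j\Pi=(-N')^jQ\Pi=0$. The ranges of the $N^j\Pi$ span the whole space, so $Q=0$.

(iii) Take a smooth, compactly supported function $\varphi\ne0$ on $\RR$. For a chain of length $k$ put $x=(\varphi^{(k-1)},\dots,\varphi^{(1)},\varphi)'$. Its entries are linearly independent functions, and $\dot x=Nx+\Pi\dot x$. Let $c_*$ and $E$ be block diagonal with blocks $\int xx'\,dt$ and $\int\dot xx'\,dt$, tensored with $I_2$ at nonzero frequencies. Both commute with $S$, and $c_*>0$. Integrating the derivative of $xx'$ gives $Nc_*+c_*N'+\Pi E+E'\Pi=0$. Take $m_*=B'\Omega^\dagger E$, for which $\av(Bm_*)=\Pi E$.
\end{proof}

The next lemma is the usual first order averaging principle for linear systems.

\begin{lemma}\label{fast}
Let $D_h\to D$ and $Q_h\to Q$ as $h\to\infty$, and suppose that $\av(D)$ is stable. Put $H_h=\pm hS+D_h$, with either fixed sign. Then for some $\kappa>0$ we have $\|e^{H_hs}\|=O(e^{-\kappa s})$, uniformly in $s\ge0$ and large $h$. Moreover $c_h=\int_0^\infty e^{H_hs}Q_he^{H_h's}ds$ converges to the unique solution $c$ of
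\[
\av(D)c+c\av(D)'+\av(Q)=0 .
\]
\end{lemma}

\begin{proof}
Replacing $S$ by $-S$ does not change $\av$, so take the plus sign. Write $D-\av(D)=SE-ES$. Then
\[
(I+E/h)H_h(I+E/h)^{-1}=hS+\av(D)+o(1).
\]
The matrix $e^{(hS+\av(D))s}=e^{hSs}e^{\av(D)s}$ decays exponentially, uniformly in $h$, because $e^{hSs}$ is orthogonal. Gronwall's inequality absorbs the $o(1)$ term and gives the first claim.

Hence $c_h$ is bounded, and it solves $h(Sc_h-c_hS)+D_hc_h+c_hD_h'+Q_h=0$. Dividing by $h$ shows that each limit point of $c_h$ commutes with $S$. Applying $\av$ then shows that each limit point solves the stated equation.
\end{proof}

\subsection{The Limit Set}

Let $\cK_\rho$ be defined as in \eqref{K} with $\cI\le\rho$, so that $\cK=\cK_1$.

\begin{lemma}\label{set}
Let $(c,m,y)$ be admissible with cost $\cI$. Put $g=mc^{-1}$, $\tilde g=(m+B')c^{-1}$ and $K=N+\av(B\tilde g)$.

(i) $Kc+cK'=\Omega+\av(yy')$, and $-K$ is stable.

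(ii) $\Tr(B'c^{-1}B)\le8\cI$, $\ -4\cI\le\Tr(Bg)\le\cI/2$, and $\|mc^{-1/2}\|^2\le2\cI$.

(iii) Every $\cK_\rho$ is compact, and $\bigcap_{\rho>1}\cK_\rho=\cK$. The points arising from triples of cost less than one are dense in $\cK$.
\end{lemma}

\begin{proof}
(i) We have $Kc+cK'=\cL(c,m)+2\Omega$. Now use \eqref{adm} and Lemma \ref{alg}(i).

(ii) Put $b=\Tr(B'c^{-1}B)$ and $\tau=\Tr(Bg)$. Multiplying the equation in \eqref{adm} by $c^{-1}$ and taking traces gives $2\tau+b=y'c^{-1}y\ge0$. By the Cauchy--Schwarz inequality,
\[
b/2\le\tau+b=\Tr\big(B(m+B')c^{-1}\big)\le\sqrt{2\cI b}.
\]
Hence $b\le8\cI$, $\tau\ge-b/2\ge-4\cI$ and $\tau\le\sqrt{2\cI b}-b\le\cI/2$. The last bound follows from $2\cI=\|mc^{-1/2}\|^2+2\tau+b$.

(iii) By \eqref{jordan} and $\rho^JB=B$,
\begin{equation}\label{dil}
\cL(\rho\,\rho^Jc\rho^J,\,m\rho^J)=\rho^J\cL(c,m)\rho^J .
\end{equation}
So the dilated triple $(\rho\,\rho^Jc\rho^J,m\rho^J,\rho^Jy)$ is admissible, and its cost is $\cI/\rho$. Thus the invertible linear map
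\[
(g,P)\mapsto(g\rho^{-I-J},\ \rho^{-1}\rho^{-J}P\rho^{-J})
\]
sends $\cK_\rho$ onto $\cK$. It tends to the identity as $\rho\to1$, which gives the claims on intersection and density.

It remains to bound $\cK$. By (ii), it is enough to bound $c^{-1}$ over triples of cost at most one. Suppose that $\lambda_{\min}(c_n)\to0$ along such triples. Dilate the $n$th triple by a factor $\rho_n$ chosen so that its new $c_n$ has $\lambda_{\min}(c_n)=1$. Necessarily $\rho_n\to\infty$. For the dilated triples the cost tends to zero, so $\tilde g_n\to0$ and $K_n\to N$. By (i), for every $t>0$,
\[
c_n\ge\int_0^te^{-K_ns}\Omega e^{-K_n's}ds\longrightarrow\Omega_t:=\int_0^te^{-Ns}\Omega e^{-N's}ds=t\,t^J\Omega_1t^J .
\]
Here $\Omega_1>0$ by Lemma \ref{alg}(i). Hence $\lambda_{\min}(\Omega_t)>1$ for large $t$, a contradiction.
\end{proof}

\begin{lemma}\label{points}
(i) If $P\in\cS$, $P=\Pi P\Pi\ge0$ and $\Tr(B'PB)\le8$, then $(-\frac12B'P,P)\in\cK$.

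(ii) Some $(g,P)\in\cK$ has $\Tr(Bg)=1/2$.

(iii) The projection of $\cK$ on its first coordinate has nonempty interior.
\end{lemma}

\begin{proof}
Let $P\in\cS$ with $P=\Pi P\Pi\ge0$, and let $v=\Pi v$ be a real vector. Put $V=\av(vv')$, $y=\Omega v$ and $m_0=\frac12B'(V\Omega-I)$. We first show that
\begin{equation}\label{claim}
\|(m_0+B')P^{1/2}\|^2\le2\quad\Longrightarrow\quad(m_0P,P)\in\cK .
\end{equation}
Since $\cK$ is closed, we may replace $P$ by $(1-\delta)P+\delta^2\Pi$ with $\delta$ small. So assume that the inequality is strict and that $PP^\dagger=\Pi$. Put
\[
m_P=-B'\Omega^\dagger P^\dagger N',\qquad c_\rho=\rho^{-1}\rho^Jc_*\rho^J,\qquad m_\rho=\rho^{-2}m_*\rho^J .
\]
Direct substitution and \eqref{dil} give
\[
\cL(0,m_0)+\Omega=\Omega V\Omega=\av(yy'),\qquad\cL(P^\dagger,m_P)=0,\qquad\cL(c_\rho,m_\rho)=0 .
\]
Hence $(c,m,y)$ is admissible for $c=P^\dagger+c_\rho$ and $m=m_0+m_P+m_\rho$.

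Let $\rho\to\infty$. The matrix $c_\rho$ lies between two fixed positive multiples of $\rho^{2J-I}$, and $(P^\dagger+a\rho^{2J-I})^{-1}\to P$ for every $a>0$. So $c^{-1}\to P$. Also $m_PP=0$, because $N'\Pi=0$, and
\[
\|m_\rho c^{-1/2}\|^2\le\Tr(m_\rho c_\rho^{-1}m_\rho')=O(\rho^{-3}).
\]
Therefore $mc^{-1}\to m_0P$, and the cost tends to $\frac12\|(m_0+B')P^{1/2}\|^2<1$. This proves \eqref{claim}.

(i) Take $v=0$ in \eqref{claim}.

(ii) Let $E$ be the orthogonal projection on a minimal nonzero $S$-invariant subspace of the range of $\Pi$. On this line or plane, symmetric operators commuting with $S$ are scalar. So $E\Omega E=\omega E$ with $\omega>0$, and we can choose $v$ in the subspace with $V=3E/\omega$. Let $P$ be the multiple of $E$ with $\Tr(B'PB)=1/2$. Then $m_0E=B'E$, so $\|(m_0+B')P^{1/2}\|^2=2$ and $\Tr(Bm_0P)=1/2$. Apply \eqref{claim}.

(iii) The construction above, with $v=0$, provides an admissible $(c,m,0)$ of cost less than one. With $g=mc^{-1}$ and $K_g=N+\av(Bg)$, the equation in \eqref{adm} reads $K_gc+cK_g'+\Omega=0$. So $K_g$ is stable by Lemma \ref{alg}(i). For $\hat g$ near $g$, the solution $\hat c$ of $K_{\hat g}\hat c+\hat cK_{\hat g}'+\Omega=0$ lies in $\cS$ and is near $c$. Thus $(\hat c,\hat g\hat c,0)$ is admissible with cost less than one.
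\end{proof}

\end{document}
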